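# Sublogarithmic Approximation for Information Networks in Planar and Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In information network design, each client chooses a path, and an edge costs its length times a monotone submodular function of the set of clients using it. Hayrapetyan, Swamy & Tardos introduced the single sink problem and obtained an $O(\log n)$-approximation from tree embeddings. That method loses a logarithmic factor even on series-parallel graphs.

We beat this bound on all graphs that exclude a fixed minor, for an arbitrary monotone submodular function given by a value oracle, and with a separate sink for each client. Our randomized polynomial-time algorithm has expected ratio $O(\sqrt{\log n}\,(\log\log n)^5)$ on these graphs. The factor $\sqrt{\log n}$ is the distortion of an embedding into $L_1$, which is used only in the analysis. The ratio is therefore $O((\log\log n)^5)$ on series-parallel graphs. By the embedding theorems of two 2026 preprints, it is also $O((\log\log n)^5)$ on planar graphs and on graphs of bounded treewidth. The same bounds follow for uniform multicommodity buy-at-bulk, and for maybecast over any explicit list of scenarios.

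## 1 Introduction

In an information network, the price of an edge depends on how much distinct information crosses it. Hayrapetyan, Swamy & Tardos [14] modeled this with a submodular function of the set of users, with sensor networks and publish-subscribe systems in mind. We study their problem in multicommodity form.

The input is an undirected graph $G=(V,E)$ with lengths $c_e\ge 0$ and a set $\mathcal D$ of clients, where client $j$ has terminals $s_j,t_j\in V$. There is also a monotone submodular function $h:2^{\mathcal D}\to\mathbb R_{\ge0}$ with $h(\emptyset)=0$, given by a value oracle. We must choose an $s_j$–$t_j$ path $P_j$ for each client so as to minimize
$$\sum_{e}c_e\,h(\{j:e\in P_j\}).$$
Let $n=|V|+|\mathcal D|$. The problem in [14] is the case in which all $t_j$ coincide. The model contains Steiner forest, uniform buy-at-bulk [4], and the maybecast problem [17] with correlated clients.

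For general $h$, the guarantee in [14] is $O(\log n)$, obtained by routing on a random tree [4, 10]. Better bounds are known for structured functions, such as bounded-depth distribution trees [14] and certain coverage functions [5, 6]. For general submodular functions, progress has come on problems where a client picks one facility or one order time instead of a path. Bosman & Olver [7] obtained a doubly logarithmic ratio for joint replenishment. Abbasi et al. [1] obtained $O(\log\log n)$ for submodular facility location, which is optimal in the oracle model [9]. For paths and general $h$, we know of no published $o(\log n)$ bound, even for planar graphs with one sink.

The known methods cannot give such a bound. Tree embeddings have distortion $\Omega(\log n)$ on grids [2] and on series-parallel graphs [13]. Routing through sparse covers gives an oblivious $O(\log n)$-approximation for buy-at-bulk in planar [25] and minor-free [12] graphs, and oblivious routing can do no better there [15]. Both methods may pay the optimal cost once per distance scale.

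**Our Results** We show that in minor-free graphs the number of scales can be replaced by the $L_1$ distortion, up to a factor $O((\log\log n)^5)$. For every monotone submodular $h$, we obtain the following expected ratios in randomized polynomial time (Theorem 3.2).

| Graphs | Ratio | Embedding used |
|---|---|---|
| $K_r$-minor-free, $r$ fixed | $O(\sqrt{\log n}\,(\log\log n)^5)$ | [24] |
| series-parallel | $O((\log\log n)^5)$ | [13] |
| planar | $O((\log\log n)^5)$ | [22] (preprint) |
| treewidth $k$, $k$ fixed | $O((\log\log n)^5)$ | [23] (preprint) |

Only the last two rows depend on [22, 23], whose main theorems we use as stated. The algorithm never computes an embedding. We do not improve the bound for general graphs.

Section 2 rounds the Lovász relaxation in graphs with unit lengths. Working from large scales to small, we cut each client's flow into shorter and shorter pieces. A piece keeps its value as long as the flow stays in one narrow strand. Once a piece and its ancestors have lost enough value, we route it obliviously.

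Two facts pay for this routing. First, a flow that splits and rejoins crosses many cuts in two distant places, or else spreads very thinly. Submodularity bounds the total amount of such splitting over all scales. Second, clients that have been paid for at a large scale can also be served at much smaller scales, at the expense of a telescoping potential. Section 3 handles arbitrary lengths, and Section 4 gives applications.

Several ingredients come from elsewhere. Lovász relaxations of this kind were used by Chekuri & Ene [8]. Paying for a purchase by truncating the Lovász extension is an idea of Bosman & Olver [7]. Our hubs resemble Arora's portals [3], and our stations are the cover-based routing of [25]. The capped masses are Frostman's construction (see [21]), and the windows are Fenwick's intervals [11]. That a short curve is nearly straight at most scales is the theme of Jones's theorem [16] and of coarse differentiation with cut measures [18].

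## 2 The Unit-Length Problem

In this section $G$ is connected and $K_r$-minor-free, all lengths are 1, and $s_j\ne t_j$. Hidden constants depend only on $r$, and logarithms have base 2. Let $N\ge|V|+|\mathcal D|$ be sufficiently large in terms of $r$. We write $d$ for distance in $G$ and $B(v,R)$ for a closed ball. Diameters are measured in $d$.

Let $\kappa$ be the least distortion of an embedding of $(V,d)$ into $L_1$. Then there are weights $\mu_U\ge0$ on the cuts $U\subseteq V$ such that the total measure $\|u-v\|$ of the cuts separating $u$ from $v$ satisfies
$$d(u,v)/\kappa\le\|u-v\|\le d(u,v).$$
Rao [24] proved that $\kappa=O(\sqrt{\log N})$.

For $x\in\mathbb R_{\ge0}^{\mathcal D}$, the Lovász extension is $\hat h(x)=\int_0^\infty h(\{j:x_j>\theta\})\,d\theta$. It is monotone, positively homogeneous and subadditive [20]. Write $x\wedge\theta$ for the coordinatewise minimum with $\theta$, and $x|_H$ for $x$ with the coordinates outside $H$ set to zero. The function $h_H(A)=h(A\cup H)-h(H)$ is also monotone and submodular. By considering each level set of $x$, we get
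$$\hat h(x)=\hat h(x\wedge\theta)+\hat h((x-\theta)^+),\tag{2.1}$$
$$\hat h(x)\ge\hat h(x|_H)+\hat h_H(x).\tag{2.2}$$

A *capacity assignment* $g$ gives each edge a vector $g(e)\in\mathbb R_{\ge0}^{\mathcal D}$, and $cost(g)=\sum_e\hat h(g(e))$. The relaxation is
$$LP=\min\{cost(f):\ \text{for each } j,\ \text{the capacities } f_j \text{ support a unit } s_j\text{–}t_j \text{ flow}\}.$$
Clearly $LP\le OPT$. The ellipsoid method finds an optimal $f$ in polynomial time, since the greedy algorithm gives subgradients of $\hat h$.

Two vertices of a capacitated network are *$\alpha$-connected* if it supports a flow of value $\alpha$ between them. This relation is transitive, by the max-flow min-cut theorem.

LEMMA 2.1. *For some constant $\sigma=2^q$, one can construct $\sigma$ hierarchies of nested partitions of $V$, with levels $0,1,2,\dots$, such that level-$\ell$ clusters have diameter less than $2^\ell$, and every ball $B(v,2^\ell)$ lies in a cluster of level $\ell+q$ in some hierarchy.*

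*Proof.* By [12, Theorem 1], there is a constant $\alpha\ge1$ with the following property. For every $\Delta$, one can construct in expected polynomial time $O(r^2)$ partitions into parts of diameter at most $\Delta$, such that each ball of radius $\Delta/\alpha$ lies in some part.

Fix an integer $k$ with $2^k\ge4\alpha$, and start each hierarchy with singletons. For $\ell=k,2k,\dots$, take $\Delta=2^{\ell-1}$ and assign one partition to each hierarchy. Merge the clusters of level $\ell-k$ whose arbitrarily chosen representatives lie in the same part. The new diameters are below $2^{\ell-1}+2\cdot2^{\ell-k}\le2^\ell$. Each ball of radius $2^{\ell-1}/\alpha-2^{\ell-k}\ge2^\ell/(4\alpha)$ lies in a new cluster. At the remaining levels, repeat the previous partition. A sufficiently large $\sigma$ now works, with hierarchies repeated if necessary. ∎

Clusters at different levels or in different hierarchies are regarded as distinct. Fix a *center* in each cluster. Fix one end of each edge as its *tail*, and say that the edge *lies in* a cluster if its tail does. Set
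$$m=\lceil\log N\rceil,\qquad w=\lceil3\log m\rceil,\qquad L=2^w,\qquad\phi=\frac1{512\sigma},\qquad\eta=\frac{\phi}{2w}.$$
Since $N$ is large, $\kappa\le m$, and $L\ge m^3$ exceeds any fixed constant times $\kappa^2$.

**2.1 The Algorithm** The first step is shared by all clients. The remaining steps are run for each client $j$ separately, and collect an edge set $E_j$.

**Sampling hubs.** A *round* is an integer $i$ with $4w<i\le m$. Let $\delta_i=2^i/L^4$. The *hubs* of round $i$ are the clusters of level $i-4w+q+1$, so their diameters are less than $2\sigma\delta_i$. Sample each hub independently with probability $1/L$.

Start with $g^m=f$, and obtain $g^{i-1}$ from $g^i$ as follows. For each sampled hub $K$ of round $i$ and each edge $e$ in $K$, add $g^i(e)/\delta_i$ along a shortest path from the tail of $e$ to the center of $K$. We call this path a *ramp*. Put $g=g^{4w}$, and $g^i=g$ for $i<4w$. A sampled hub $K$ of round $i$ is *usable* by $j$ if $\sum_{e\text{ in }K}g^i_j(e)\ge\phi\delta_i/4$.

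**Pieces and chains.** Let $\mathrm{val}_i(a,b)$ be the smaller of $\phi$ and the maximum $a$–$b$ flow under $g^i_j$ inside $B(a,2^i)$. A *piece* of level $i$ is a pair $(a,b)$ that the algorithm undertakes to connect. Its value is $\mathrm{val}_i(a,b)$.

For $i>4w$, a *chain* for this piece is a sequence $a=v_0,\dots,v_k=b$ whose inner vertices lie in $B(a,2^{i+1})$ and are centers of usable hubs of round $i$. The value of the chain is $\min_p\mathrm{val}_{i-1}(v_p,v_{p+1})$. A best chain can be found by maximum flow and bottleneck path computations. The *loss* of the piece is the positive part of its value minus the value of a best chain.

**Stations.** To *open* $(v,\ell)$, consider all clusters of levels $\ell+q$ and $\ell+q+1$ that contain $B(v,2^\ell)$. Add to $E_j$ a fixed shortest path between the centers of every two of them. These centers and paths form a connected *station*. By Lemma 2.1, stations $(v,\ell)$ and $(v,\ell+1)$ share a center. So do $(u,\ell)$ and $(v,\ell)$ whenever $d(u,v)\le2^\ell$.

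Two procedures connect a vertex $v$ to station $(v,i)$.

- **Lift$(v,i)$.** Let $\ell_0=\max(0,i-4w)$. Open $(v,\ell)$ for $\ell_0\le\ell\le i$. Add a fixed *entry path*, of length less than $\sigma2^{\ell_0}$, from $v$ to station $(v,\ell_0)$.
- **Climb$(v,i)$.** If $v\notin\{s_j,t_j\}$ or $i\le4w$, call Lift$(v,i)$. Otherwise open $(v,i)$, and look for a usable hub of round $i$ whose center $u$ has $\mathrm{val}_{i-1}(v,u)=\phi$.
  - If there is one, call Lift$(u,i)$ and create a *root piece* $(v,u)$ of level $i-1$.
  - If there is none, declare round $i$ *diffuse at $v$* and call Climb$(v,i-1)$.

**The main loop.** For $1\le i\le m$, let $2^\nu$ be the largest power of 2 dividing $i$. The *window* $W(i)$ is $\{i,\dots,i+2^\nu-1\}\cap[1,m]$. Binary expansions show that each level belongs to at most $w$ windows. They also show that each interval of levels is covered by at most $w$ windows that start inside it.

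Decompose the unit flow of $f_j$ into weighted simple paths. Let $i_j$ be the least $i\ge0$ such that the paths of diameter at most $2^i$ have weight at least $1/2$. Create the root piece $(s_j,t_j)$ of level $i_j$, and process pieces in decreasing order of level.

A piece $(a,b)$ of level $i$ *stops* if $i\le4w$. It also stops if it and its ancestors with levels in $W(i)$ have total loss at least $\eta$. If it stops, call Climb$(a,i)$ and Climb$(b,i)$. Otherwise, the consecutive pairs of a best chain become its children, at level $i-1$.

We discard pieces with equal ends. If a pair arises several times at one level, we keep one copy, with that copy's ancestors. There are thus at most $N^2$ pieces per level, and the running time is polynomial. Finally, $P_j$ is any simple $s_j$–$t_j$ path in $E_j$.

**2.2 Analysis** Lemma 2.2 proves feasibility and bounds all costs except those of the stations. Lemmas 2.3 and 2.4 develop a potential that decreases from small scales to large. We then give each cluster a budget and bound the total budget (Lemma 2.5). Lemmas 2.6 and 2.7 show that the budgets cover all losses and diffuse rounds. Theorem 2.1 charges the stations to them.

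Since $h$ is subadditive, we may charge each entry path and each path between centers separately, at its length times $h$ of its set of users.

LEMMA 2.2. *(a) Every piece has value at least $\phi/2$, and $E_j$ connects $s_j$ to $t_j$.*

*(b) If $j$ opens $(v,\ell)$, then $g_j$ supports a flow of value $\phi/2$ from $v$ to $V\setminus B(v,2^{\ell-2})$.*

*(c) $\mathrm E[cost(g)]\le2LP$, and the entry paths have expected cost $O(LP)$.*

*Proof.* (a) Root pieces have value $\phi$. The proper ancestors of a piece did not stop, and their levels are covered by at most $w$ of their windows. Their total loss is therefore at most $w\eta=\phi/2$.

By induction on the level, $E_j$ connects the ends of every piece. A piece that does not stop is connected through its children. For a piece that stops, Climb joins $a$ and $b$ to their stations of level $i$, using only pieces of lower level. These stations meet because $d(a,b)\le2^i$.

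(b) By (a) and transitivity, $v$ is $\phi/2$-connected to $s_j$ under $g_j$. Also $\ell\le i_j$. Consider a set $S$ with $v\in S\subseteq B(v,2^{\ell-2})$. If $s_j\notin S$, its boundary has capacity at least $\phi/2$. If $s_j\in S$, then every path of $f_j$ with diameter above $2^{i_j-1}$ leaves $S$, and these paths have weight at least $1/2$.

(c) Each edge lies in $\sigma$ hubs per round, and ramps are shorter than $2\sigma\delta_i$. One round therefore multiplies the expected cost by at most $1+2\sigma^2/L$, and $(1+2\sigma^2/L)^m\le2$.

By (b), a client using the entry path from $v$ with $\ell_0=0$ has capacity at least $\phi/2$ on the edges at $v$. These paths cost $O(cost(g))$ in total.

Any other entry path comes from a call Lift$(v,i)$ in which $v$ is the center of a usable hub $K$ of some round $i'\ge i$. For fixed $K$, these paths have total length at most $2\sigma\delta_{i'}$. The set $J$ of clients that can use $K$ satisfies $\frac{\phi\delta_{i'}}4h(J)\le\sum_{e\text{ in }K}\hat h(g^{i'}(e))$. Hub $K$ is sampled with probability $1/L$, independently of $g^{i'}$. The expected total is thus $O(m/L)\cdot LP$. ∎

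**Capped masses.** Fix a hierarchy and a number $\theta\in(0,1]$. For a cluster $C$ of level $\ell$, define the vector
$$x^C_\theta=\Big(\sum_{C'\text{ child of }C}x^{C'}_\theta\Big)\wedge\theta2^{\ell+1}.$$
At level 0 the sum is replaced by $\sum_{e\text{ in }C}g(e)$. Let $\Phi^\theta_\ell$ be the sum of $\hat h(x^C_\theta)$ over the clusters of level $\ell$. Subadditivity gives $cost(g)\ge\Phi_0^\theta\ge\Phi^\theta_1\ge\cdots$.

Paths $\gamma$ with weights $p_\gamma$ *fit* in $g_j$ if their total weight on each edge $e$ is at most $g_j(e)$. A path *uses* a cluster if one of its edges lies in it. Let $d(\gamma)$ be the distance between the ends of $\gamma$.

LEMMA 2.3. *Let a family of weighted paths fit in $g_j$, and let $Y$ be the set of level-$\ell$ clusters that they use. Suppose that every $y\in Y$ used by weight more than $\theta$ has all ends of its edges inside one of the sets $S_1,\dots,S_k$, where $k\ge0$. Then*
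$$\sum_{y\in Y}(x^y_\theta)_j\ \ge\ \sum_\gamma p_\gamma\Big(d(\gamma)-\sum_{b=1}^k\mathrm{diam}(S_b)\Big).$$

*Proof.* Let $Y'\subseteq Y$ consist of the clusters used by weight at most $\theta$. Unwind the recursion in coordinate $j$, stopping wherever the cap is attained. This gives
$$\sum_{y\in Y'}(x^y_\theta)_j=\sum_{A\in\mathcal A}\theta2^{\mathrm{level}(A)+1}+\sum_{e\in F}g_j(e).$$
Here $\mathcal A$ is a family of subclusters of members of $Y'$, and $F$ consists of the edges in members of $Y'$ that lie in no member of $\mathcal A$.

Any two ends of edges in $A$ are within distance $2^{\mathrm{level}(A)+1}$. Walk along $\gamma$. On meeting an edge in some $A\in\mathcal A$, skip past the last edge in $A$. Do the same for the edges with both ends in a set $S_b$. This shows that
$$d(\gamma)\le\sum_{A\text{ used by }\gamma}2^{\mathrm{level}(A)+1}+|\gamma\cap F|+\sum_b\mathrm{diam}(S_b).$$
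Multiply by $p_\gamma$ and sum, noting that each $A$ is used by weight at most $\theta$. ∎

The next lemma converts payments made at large scales into payments at a small scale. We omit $\theta$ when it equals 1.

LEMMA 2.4. *Fix a hierarchy and levels $\ell<\ell'$. Give each cluster $C$ with level in $(\ell,\ell']$ a vector $p^C\in\mathbb R_{\ge0}^{\mathcal D}$. For $y$ of level $\ell$, let $Z_y=\{j:\sum_{C\supseteq y}p^C_j\ge1\}$. Then*
$$\sum_y\hat h(x^y|_{Z_y})\le2\Big(\Phi_\ell-\Phi_{\ell'}+\sum_C2^{\mathrm{level}(C)+1}\hat h(p^C)\Big).$$

*Proof.* Draw independent uniform $u_C\in[0,1]$. Put $H_C=\{j:p^C_j>u_C\}$ and $H_y=\bigcup_{C\supseteq y}H_C$.

For all sets $A$ and $H$ we have $h_H(A)\le h(H_C)+h_{H\cup H_C}(A)$. Integrate this over the level sets of $x^C$, which are empty above the cap, and apply subadditivity:
$$\hat h_H(x^C)\le2^{\mathrm{level}(C)+1}h(H_C)+\sum_{C'\text{ child of }C}\hat h_{H\cup H_C}(x^{C'}).$$
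Apply this inequality from level $\ell'$ downward, starting with $H=\emptyset$, and then use (2.2) at level $\ell$. We obtain
$$\Phi_{\ell'}\le\sum_C2^{\mathrm{level}(C)+1}h(H_C)+\Phi_\ell-\sum_y\hat h(x^y|_{H_y}).$$

Now take expectations. We have $\mathrm E[h(H_C)]\le\hat h(p^C)$. Each $j\in Z_y$ belongs to $H_y$ with probability at least $1-1/e>1/2$. By convexity, $\mathrm E[\hat h(x^y|_{H_y})]\ge\frac12\hat h(x^y|_{Z_y})$. ∎

**Budgets.** In round $i$, call the clusters of level $i+q+3$ *big* and those of level $i-4w$ *fine*. For a cut $U$ and any cluster $A$, let $z^{U,A}$ be the sum of $g(e)$ over the edges in $A$ that cross $U$. For a big cluster $C$, with $y$ ranging over its fine descendants, define
$$X^C=\sum_U\mu_U\sum_{\theta\in\{1,\frac12,\frac14,\dots,\frac1{4L}\}}\Big(\sum_y(z^{U,y}\wedge\theta)-\theta\Big)^+,$$
$$Q^C=\sum_{\theta\in\{\phi,\,1/L\}}\Big(\sum_yx^y_\theta-16\sigma\theta2^i\Big)^+,\qquad R^C=\frac1L\sum_{e\text{ in }C}g(e).$$
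These vectors detect cuts crossed in several places, thinly spread flow, and very long paths, respectively. The *budget* of $C$ is $T^C=X^C+Q^C+R^C$.

LEMMA 2.5. *Summed over all rounds and all big clusters, $\sum_C\hat h(T^C)=O(w^2)\,cost(g)$.*

*Proof.* Fix a hierarchy. By (2.1) and subadditivity,
$$\hat h\Big(\Big(\sum_y(z^{U,y}\wedge\theta)-\theta\Big)^+\Big)\le\sum_y\hat h(z^{U,y}\wedge\theta)-\hat h(z^{U,C}\wedge\theta).$$
The sum of $\hat h(z^{U,A}\wedge\theta)$ over the clusters $A$ of one level is nonincreasing in the level. It is at most $\sum_{e\text{ crosses }U}\hat h(g(e))$. The fine and big levels of a round differ by $O(w)$, so summing over rounds counts each one-level decrease $O(w)$ times. There are $O(w)$ thresholds, and the cuts crossed by one edge have measure at most 1. Hence $\sum_C\hat h(X^C)=O(w^2)\,cost(g)$.

The number $16\sigma\theta2^i$ is the cap of $C$. The same argument with $\Phi^\theta_\ell$ therefore gives $\sum_C\hat h(Q^C)=O(w)\,cost(g)$. Finally, $\sum_C\hat h(R^C)\le(m/L)\,cost(g)$. ∎

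**Bounding the losses.** Fix a round $i$, and write $D=2^i$ and $\delta=\delta_i$. A vertex $v$ is *attached* to a hub $K$ if $B(v,\delta)\subseteq K$. For each fine cluster $y$, choose a hub $K(y)$ containing the ball of radius $2\delta$ about the center of $y$. Both ends of every edge in $y$ are attached to $K(y)$.

For a simple path $\gamma$, let $G_\gamma$ be the network with unit capacity on $\gamma$, plus capacity $1/\delta$ along each round-$i$ ramp of an edge of $\gamma$. If weighted paths fit in $g^i_j$, then $\sum_\gamma p_\gamma G_\gamma\le g^{i-1}_j$.

CLAIM 2.1. *Suppose $\gamma$ has at least $\delta$ edges, and $v\in\gamma$ is attached to a sampled hub $K$. Then at least $\delta$ edges of $\gamma$ lie in $K$, and $v$ is 1-connected to the center of $K$ in $G_\gamma$ inside $B(v,3\sigma\delta)$.*

*Proof.* Take a subpath with $\delta$ edges that contains $v$. It lies in $K$. For each of its edges, send $1/\delta$ along the subpath to the tail of that edge, and then along the ramp. ∎

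LEMMA 2.6. *With probability at least $1-N^{-3}$, the following holds for every round $i$, client $j$ and big cluster $C$ of round $i$. Every level-$i$ piece $(a,b)$ of $j$ with $B(a,2^{i+3})\subseteq C$ has loss $O(\kappa)\,(T^C_j/2^i+1/L)$.*

*Proof.* Condition on $g^i$. Fix $j$, $C$ and distinct vertices $a,b$ with $B(a,8D)\subseteq C$ and $\mathrm{val}_i(a,b)\ge\phi/2$. Decompose a flow of value $\mathrm{val}_i(a,b)$ inside $B(a,D)$ into at most $N^2$ simple paths $\gamma$, with weights $p_\gamma$. Let $\beta=D/(40\kappa)$. Fine clusters in this proof are descendants of $C$.

*Good paths.* For a cut $U$, let $\zeta^y$ be the $g^i_j$-capacity of the edges in $y$ that cross $U$. Call $U$ *heavy* if $\sum_y\zeta^y\ge1/(2L)$, and *light* otherwise. Let $y(U)$ maximize $\zeta^y$, and call the hub $K(y(U))$ the *gate* of $U$. A heavy cut is *bad* for $\gamma$ if $\gamma$ crosses it on an edge outside $y(U)$. Otherwise a heavy cut is *clean* for $\gamma$.

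A heavy cut is bad for paths of total weight at most $\sum_{y\ne y(U)}\min(1,\zeta^y)$. Let $M=\min(1,\zeta^{y(U)})$. If $M\ge1/(4L)$, take the power of two $\theta\in(M/2,M]$. Otherwise take $\theta=1/(4L)$. In both cases the weight is at most $2(\sum_y\min(\zeta^y,\theta)-\theta)$, where the second case uses heaviness. Since $g^i\le g$,
$$\Pi:=\sum_\gamma p_\gamma\,\mu(\text{cuts bad for }\gamma)\le2X^C_j.$$

Let $\psi(u)$ be the measure of the light cuts separating $u$ from $a$. This function is 1-Lipschitz, and $\psi(a)=0$.

Suppose that $u$ is an end of an edge in a fine cluster used by weight at least $1/L$. Each path using that cluster has a vertex $u'$ within distance $\delta$ of $u$. A light cut is crossed by weight less than $1/(2L)$. So if it separates $u$ from $a$, it separates $u$ from $u'$ for at least half of these paths, by weight. Averaging over the paths gives $\psi(u)\le2\delta$.

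Now suppose that $\psi$ reaches $\beta$ on $\gamma$. Follow $\gamma$ from such a vertex toward $a$ until first $\psi\le2\delta$. The ends of this subpath are at least $\beta/2$ apart. By the previous paragraph, every fine cluster it uses is used by weight less than $1/L$. Lemma 2.3 with $\theta=1/L$ shows that such paths $\gamma$ have total weight at most $(2/\beta)(Q^C_j+16\sigma D/L)$.

Call $\gamma$ *good* if it has at most $LD$ edges, its bad cuts have measure at most $\beta$, and $\psi<\beta$ on it. Paths with more than $LD$ edges have weight at most $R^C_j/D$. Paths failing the second condition have weight at most $\Pi/\beta$. Hence
$$\lambda:=(\text{weight of the paths that are not good})+2\Pi/\beta=O(\kappa)\,(T^C_j/D+1/L).$$
We will show that the loss is at most $4\lambda$. The loss never exceeds $\phi$, so we may assume $\lambda<\phi/4$. In particular, a good path exists.

A light cut separating two vertices separates one of them from $a$. So for any two vertices of a good path,
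$$\text{the cuts that separate them and are not clean have measure at most }3\beta.\tag{2.3}$$

*Sampled gates.* Let $u,v$ lie on a good path $\gamma$. Let $\mathcal U$ be a family of clean cuts separating them, fixed before round $i$ is sampled, with $\mu(\mathcal U)\ge\beta$.

The cuts of $\mathcal U$ with a given gate $K$ all separate the first and last vertices of $\gamma[u,v]$ in $K$. They therefore have measure less than $2\sigma\delta$. By a Chernoff bound,
$$\text{the cuts of }\mathcal U\text{ with sampled gates have measure at least }\beta/(2L),\tag{2.4}$$
except with probability $\exp(-\beta/(16\sigma\delta L))\le e^{-L}$.

We apply (2.4) only to families specified by $i,j,C,a,b,\gamma$ and at most three vertices. There are $N^{O(1)}$ of these, so (2.4) holds for all of them with the required probability.

*Straightening a good path.* A *route* on a good path $\gamma$ is a sequence of its vertices with two kinds of steps. An *edge step* follows an edge of $\gamma$ and has length 1. A *link* joins two vertices attached to the same sampled hub and has length $\Lambda=\beta/(16L)\ge\delta$.

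Consider a shortest route between two vertices of $\gamma$. Its length is at most $LD$. The cuts crossed by its links therefore have measure at most $(LD/\Lambda)\cdot2\sigma\delta\le\beta/(8L)$. We claim that for vertices $u,v,u'$ occurring in this order on the route,
$$\text{the cuts separating }v\text{ from both }u\text{ and }u'\text{ have measure less than }4\beta.\tag{2.5}$$

Suppose not. By (2.3) and (2.4), those among these cuts that are clean and have sampled gates have measure at least $\beta/(2L)$. Discard the ones crossed by a link, or by one of the last $\lceil\Lambda\rceil$ edge steps before $v$. This discards measure at most $\beta/(4L)$, so some cut $U$ remains.

The cut $U$ is crossed by an edge step before $v$ and by another after $v$. The part of the route from the first of these steps through the second is longer than $\Lambda$. Both edges lie in $y(U)$, so one link can replace this part. This contradicts minimality and proves (2.5).

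Now let $u,u'\in\gamma$ satisfy $\|u-u'\|\le14\beta$. By (2.5), a shortest route between them stays within distance $18\kappa\beta=0.45D$ of $u$. If it has a link, then $\gamma$ has at least $\Lambda\ge\delta$ edges, so Claim 2.1 applies. By transitivity,
$$u\text{ and }u'\text{ are 1-connected in }G_\gamma\text{ inside }B(u,\,0.45D+3\sigma\delta).\tag{2.6}$$

*The chain.* If $\|a-b\|\le14\beta$, summing (2.6) over the good paths shows that the chain $(a,b)$ loses at most $\lambda$. So assume $\|a-b\|>14\beta$. Then every path has at least $\delta$ edges.

Call a cut *popular* if it is heavy, separates $a$ from $b$, and is bad for weight at most $\Pi/\beta$. By Markov's inequality, the heavy cuts that separate $a$ from $b$ and are not popular have measure at most $\beta$.

Fix a good path $\gamma^*$ and a shortest $a$–$b$ route on it. *Mark* each edge step that crosses a clean popular cut with a sampled gate, and record one such cut for the step. The marked steps divide the route into stretches.

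We claim that the ends $u,u'$ of each stretch satisfy $\|u-u'\|<13\beta$. Suppose not, and consider the cuts separating $u$ from $u'$.

- Those that do not separate $a$ from $b$ have measure less than $8\beta$, by (2.5).
- Those that are not clean have measure at most $3\beta$, by (2.3).
- Of the rest, those that are not popular have measure at most $\beta$.

So the clean popular cuts separating $u$ from $u'$ have measure at least $\beta$. By (2.4), one of them has a sampled gate and is not crossed by a link. The stretch then contains a marked step, a contradiction.

Our chain consists of $a$, the centers of the gates of the recorded cuts in order, and $b$. Its vertices lie in $B(a,2D)$.

Consider consecutive members $v,v'$ of the chain, and their (at most two) recorded cuts. The good paths for which these cuts are clean have weight at least $\mathrm{val}_i(a,b)-\lambda\ge\phi/4$. Each such path $\gamma$ crosses these cuts, so it has vertices $u,u'$ attached to their gates. At an end of the chain, we take $u=a$ or $u'=b$ instead. Then $\|u-u'\|\le13\beta+4\sigma\delta\le14\beta$.

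By (2.6) and Claim 2.1, $v$ and $v'$ are 1-connected in $G_\gamma$ inside $B(v,D/2)$. Summing over $\gamma$ gives $\mathrm{val}_{i-1}(v,v')\ge\mathrm{val}_i(a,b)-\lambda$. Each of these paths has at least $\delta$ edges in each of the gates concerned, so the gates are usable. The chain is therefore valid and loses at most $\lambda$. ∎

LEMMA 2.7. *With probability at least $1-N^{-3}$, whenever round $i$ is diffuse at $v\in\{s_j,t_j\}$, every big cluster $C\supseteq B(v,2^{i+3})$ of round $i$ has $T^C_j\ge2^i/32$.*

*Proof.* Since $i\le i_j$, paths of $f_j$ with total weight at least $1/2$ reach distance $D/4$ from $v$. Follow each of them from $v$ until it first does so, and scale their total weight to $1/2$. Call a fine descendant $y$ of $C$ *crowded* if these truncated paths use it with weight at least $\phi$.

If $K(y)$ is sampled for a crowded $y$, then by Claim 2.1 it is usable and its center $u$ has $\mathrm{val}_{i-1}(v,u)=\phi$. The round is then not diffuse. If there are at least $L^2$ distinct hubs $K(y)$ with $y$ crowded, one of them is sampled except with probability $e^{-L}$. After a union bound over $i,j,v,C$, we may assume that a diffuse round has fewer than $L^2$ such hubs.

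Their diameters sum to at most $2\sigma\delta L^2\le D/8$. Lemma 2.3 with $\theta=\phi$ now gives $\sum_y(x^y_\phi)_j\ge D/16$. Since $16\sigma\phi D=D/32$, we get $Q^C_j\ge D/32$. ∎

THEOREM 2.1. *On a connected $K_r$-minor-free graph with unit lengths and $L_1$ distortion $\kappa$, the algorithm returns a solution of expected cost $O(\kappa(\log\log N)^5)\cdot LP$.*

*Proof.* Any choice of simple paths costs at most $N\sum_jh(\{j\})\le N^2LP$. The failure events of Lemmas 2.6 and 2.7 thus contribute $O(LP)$, and we assume that neither occurs. By Lemma 2.2, it suffices to bound the cost of the stations by $O(\kappa w^5)\,cost(g)$.

Suppose $j$ opens $(v,\ell)$. This is caused either by a stopped piece $(a,b)$ of level $i$, or by a round $i$ that is diffuse at a terminal $a$. In both cases,
$$i-5w\le\ell\le i\qquad\text{and}\qquad d(a,v)\le2^{i+1}.$$
Put $\ell^-=\max(0,\ell-2)$. Truncate the flow of Lemma 2.2(b) where it first leaves the ball, and apply Lemma 2.3 with $\theta=1$. In every hierarchy,
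$$\sum_{y\subseteq B(v,2^\ell),\ \mathrm{level}(y)=\ell^-}x^y_j\ \ge\ \phi2^\ell/8.\tag{2.7}$$

For a big cluster $C$ of round $i'$, let $p^C=A\kappa w\,T^C/2^{i'}$, where $A$ is a large constant. For $i>4w$, let $Z^i_y$ be the set of clients $j$ with $\sum_Cp^C_j\ge1$, where $C$ ranges over the ancestors of $y$ that are big in a round of $W(i)$. For $i\le4w$, let $Z^i_y=\mathcal D$.

We claim that, in some hierarchy, $j\in Z^i_y$ for every $y$ in (2.7). This is trivial for $i\le4w$, and follows from Lemma 2.7 for a diffuse round.

For a stopped piece with $i>4w$, consider the piece and its ancestors $(a',b')$ with levels $i'\in W(i)$. By the definition of a chain, $d(a,a')\le2^{i'+2}$. Hence $B(v,2^\ell)\subseteq B(a',2^{i'+3})$, and the latter ball lies in a big cluster $C_{i'}$ of round $i'$.

The losses of these pieces sum to at least $\eta$. The terms $O(\kappa/L)$ of Lemma 2.6 sum to $O(1/m)\le\eta/2$. Therefore
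$$\sum_{i'}T^{C_{i'}}_j/2^{i'}=\Omega(1/(\kappa w)).$$
One hierarchy accounts for at least a $1/\sigma$ fraction of this sum, which proves the claim for large $A$.

A path in a station of level $\ell$ joins the centers of two clusters that contain $B(v,2^\ell)$, and it has length $O(2^\ell)$. Consider the sum of the vectors $x^y|_{Z^i_y}$ over all hierarchies, all $i\in[\ell,\ell+5w]$, and all $y$ of level $\ell^-$ inside both clusters. By (2.7) and the claim, this sum is at least $\phi2^\ell/8$ in the coordinate of every user of the path. Each $y$ lies inside $O(\sigma^2)$ such pairs of clusters. The stations therefore cost at most a constant times
$$\sum_{\text{hierarchies}}\ \sum_{i}\ \sum_{\ell=\max(0,i-5w)}^{i}\ \sum_{\mathrm{level}(y)=\ell^-}\hat h(x^y|_{Z^i_y}).$$

The terms with $i\le4w$ contribute $O(w^2)\,cost(g)$. For $i>4w$, apply Lemma 2.4 to the innermost sum, between levels $\ell^-$ and $\max W(i)+q+3$. We use the vectors $p^C$ for rounds in $W(i)$, and zero vectors elsewhere.

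Each level belongs to at most $w$ windows. So each one-level decrease of $\Phi$ is counted for $O(w)$ values of $i$, and for $O(w)$ values of $\ell$ for each $i$. These decreases contribute $O(w^2)\,cost(g)$.

Each big cluster is also counted $O(w^2)$ times, and contributes $O(\kappa w)\,\hat h(T^C)$ each time. By Lemma 2.5, the total is $O(\kappa w^5)\,cost(g)$. ∎

## 3 The Problem with Arbitrary Lengths

Let $\mathcal G$ be a family of $K_r$-minor-free graphs that is closed under taking minors and subdividing edges. Let $\kappa(N)$ be the largest $L_1$ distortion of a connected unit-length graph in $\mathcal G$ with at most $N$ vertices.

THEOREM 3.1. *For fixed $r$, information network design on graphs in $\mathcal G$, with arbitrary nonnegative lengths, has a randomized polynomial-time algorithm with expected ratio $O(\kappa(n^7)(\log\log n)^5)$.*

*Proof.* Let $d_j$ be the distance from $s_j$ to $t_j$. Clients with $d_j=0$ are routed for free. The paths of an optimal solution satisfy $d_jh(\{j\})\le c(P_j)h(\{j\})\le OPT$. Replacing each path longer than $nd_j$ by a shortest path adds at most $OPT/n$ per client. So some solution of cost at most $2\,OPT$ has $c(P_j)\le nd_j$ for all $j$.

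For each integer $k$, let class $k$ contain the clients with $n^k\le d_j<n^{k+1}$. For each nonempty class, put $u=n^{k-2}$ and modify $G$ as follows.

1. Delete the edges of length at least $n^{k+2}$, and contract those shorter than $u$.
2. Remove loops, and keep only a shortest edge among parallel ones.
3. Replace each remaining edge $e$ by a path of $\lceil c_e/u\rceil\le n^4$ edges of length $u$.

After scaling, each component is a unit-length instance in $\mathcal G$ of size at most $n^7$. Solve these instances by Theorem 2.1.

An edge survives step 1 in at most four classes. Step 2 does not raise the optimum, since $h$ is subadditive. Step 3 at most doubles lengths. The optima of the new instances thus sum to at most $16\,OPT$.

Restoring the contracted edges lengthens the path of $j$ by at most $nu\le d_j/n$. This adds at most $OPT$ in total. ∎

We use the following embedding theorems, each of which holds for shortest-path metrics with arbitrary positive edge lengths.

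- Every $N$-vertex $K_r$-minor-free graph embeds into $L_1$ with distortion $O_r(\sqrt{\log N})$ [24].
- Series-parallel ($K_4$-minor-free) graphs [13] and planar graphs [22] embed with distortion bounded by an absolute constant.
- Graphs of treewidth at most $k$ embed with distortion bounded in terms of $k$ [23].

Each of these families excludes a fixed clique minor and is closed under minors and subdivisions. Theorem 3.1 therefore gives our main result.

THEOREM 3.2. *For any monotone submodular $h$ given by a value oracle, multicommodity information network design has a randomized polynomial-time algorithm with expected ratio*

*(a) $O(\sqrt{\log n}\,(\log\log n)^5)$ on $K_r$-minor-free graphs, for fixed $r$;*

*(b) $O((\log\log n)^5)$ on series-parallel graphs;*

*(c) $O((\log\log n)^5)$ on planar graphs and on graphs of fixed treewidth, using the theorems of [22] and [23] respectively.*

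## 4 Other Problems

**Maybecast with correlated clients.** A random set of clients becomes active, and we pay for the union of their preassigned paths. The expected cost is our objective with $h(A)=\Pr[\text{some client in }A\text{ is active}]$, which is monotone and submodular for every distribution [14]. Theorem 3.2 applies, on the graphs it lists, whenever these probabilities can be computed. In particular, it applies to any explicit list of scenarios, with no restriction on the correlations.

**Uniform multicommodity buy-at-bulk.** Client $j$ has a demand $a_j\ge0$, and an edge with load $x$ costs $c_eF(x)$, where $F$ is concave and nondecreasing and $F(0)=0$. The function $h(A)=F(\sum_{j\in A}a_j)$ is monotone and submodular. Theorem 3.2 thus improves the $O(\log n)$ ratio of [4, 10] on the graphs it lists.

**Coverage costs.** Each pair of terminals exchanges a set of packets, and an edge is charged for the total weight of the distinct packets it carries [5, 6]. This is a weighted coverage function. Theorem 3.2 applies on the same graphs, with no laminarity or other condition on the packet sets.
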